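# Iterated elimination of dominated mixed strategies in a single population

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each player has a population of its own, eliminating dominated mixed strategies never helps to eliminate pure ones. We show that it does help when a single population plays a symmetric game with three or more players. Interior solutions of aggregate monotonic dynamics converge to the set left by iterated elimination of dominated mixed strategies. This set is exactly what may survive under the replicator dynamics if information lags and vanishing errors are allowed. With $N$ pure strategies, the procedure lasts at most $2^{N-1}-1$ rounds, and for every $N$ some three-player game needs that many. Deciding whether it deletes a given pure strategy of a three-player game is EXPTIME-complete. Among payoff functional dynamics with an increasing $C^1$ function, only the replicator dynamics always eliminates the pure strategies that it deletes.

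## 1 Introduction

Evolutionary dynamics are usually judged by the pure strategies that they eliminate. Some of them also eliminate mixed strategies, in the sense that the pure strategies in the support cannot all remain common at the same time. Aggregate monotonic dynamics do this to every strictly dominated mixed strategy (Samuelson and Zhang, 1992). Concave monotonic dynamics do it to those dominated by a pure strategy (Viossat, 2011). Can eliminating mixed strategies lead to the extinction of a pure strategy that iterated dominance would otherwise spare?

With one population per player, it cannot. Viossat (2011, Appendix A) observes that iterating on mixed strategies only adds a final round to the usual procedure. Echenique and Friedenberg (2026) prove for all compact continuous games that the two procedures keep the same pure strategies at each round, and that their lengths differ by at most one.

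Now let a single population play the symmetric three-player game in which the expected payoffs at the state $x$ are
$$U_1(x)=12x_1x_2-2,\qquad U_2(x)=2x_1-12x_1x_2-1,\qquad U_3(x)=0. \tag{1}$$
Strategies 1, 2 and 3 are the unique best replies at $(\frac12,\frac12,0)$, $(1,0,0)$ and $(0,0,1)$ respectively, so no pure strategy is dominated. However, $U_1+U_2<0$, so strategy 3 dominates $(\frac12,\frac12,0)$. Under a concave monotonic dynamics, $x_1x_2\to0$. Once $x_1x_2$ is small, strategy 1 is dominated, and once $x_1$ is small, so is strategy 2. Every interior solution therefore converges to strategy 3.

We study the procedure behind this example, and a variant in which the dominating strategies must be pure. We show that aggregate monotonic dynamics obey the first and concave monotonic dynamics the second. We then determine the maximal length of both procedures, which is exponential, and their complexity in three-player games. For comparison, ordinary iterated strict dominance takes polynomial time (Conitzer and Sandholm, 2005; see also Pauly, 2009).

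The procedures also change the role of convexity. Hofbauer and Weibull (1996) showed that convex monotonicity is what eliminates iteratively dominated pure strategies. For the pure strategies deleted by our second procedure, and within increasing $C^1$ payoff functional dynamics, the necessary and sufficient condition is concavity.

Later work has extended the classical elimination theorem to other learning rules (Mertikopoulos and Sandholm, 2016), and found large classes of dynamics for which it fails (Hofbauer and Sandholm, 2011; Mertikopoulos and Viossat, 2022). We keep the classical dynamics and strengthen the conclusion. To our knowledge, the single-population procedures have not been studied before.

Section 2 defines the dynamics and the procedures. Section 3 states the results and proves the first one. Sections 4, 5 and 6 deal with length, complexity and nonconcave dynamics. Section 7 discusses the scope of the results, and an appendix contains the standard parts of the complexity proof.

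## 2 Framework and elimination procedures

The set of pure strategies is $I=\{1,\dots,N\}$, with $N\ge2$. The simplex $S_N$ over $I$, with vertices $e_i$, is both the set of mixed strategies and the set of population states.

A *game* is a continuous map $U:S_N\to\mathbb R^N$, and we write $U_p=\sum_ip_iU_i$ for $p\in S_N$. It is a *two-player game* if $U$ is affine. It is a *three-player game* if
$$U_i(y)=\sum_{j,k}a_{ijk}\,y_jy_k,\qquad a_{ijk}=a_{ikj}.$$
Here $a_{ijk}$ is the payoff of $i$ against two opponents who play $j$ and $k$. Since $\sum_jy_j=1$, any $N$ polynomials of degree at most two define a three-player game.

**Dynamics.** Let $g_i(x,y)$ be the growth rate of strategy $i$ when the state is $x$ and payoffs are evaluated at $y$. We assume that $g_i$ is continuous and write $g_p=\sum_ip_ig_i$. The state follows
$$\dot x_i=x_i\Big[h_i(t)-\sum_kx_kh_k(t)\Big],\qquad h_i(t)=g_i(x(t),x(t)). \tag{2}$$
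The dynamics is *aggregate monotonic* if, for all $x,y,p,q\in S_N$,
$$U_p(y)>U_q(y)\ \Longrightarrow\ g_p(x,y)>g_q(x,y).$$
It is *concave monotonic* if this holds whenever $p$ is pure, and *convex monotonic* if it holds whenever $q$ is pure.

A *payoff functional dynamics* has $g_i(x,y)=f(U_i(y))$, where $f:\mathbb R\to\mathbb R$ is strictly increasing. It is concave monotonic if $f$ is concave, and convex monotonic if $f$ is convex. If $f$ is affine, it is the replicator dynamics up to a change of time scale.

We also allow reactions to old and slightly wrong information. A *perturbed solution* is a continuous, piecewise $C^1$ curve $x:[0,\infty)\to\operatorname{int}S_N$ that satisfies the differential equation in (2) with
$$h_i(t)=g_i\big(x(t),x(\tau(t))\big)+\varepsilon_i(t).$$
The functions $\tau$ and $\varepsilon$ are piecewise continuous, with $0\le\tau(t)\le t$, $\tau(t)\to\infty$ and $\varepsilon(t)\to0$. Every interior solution of (2) is a perturbed solution. We denote by $\omega(x)$ the set of limit points of $x(t)$ as $t\to\infty$.

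**Domination.** Let $Y\subset S_N$ be compact and nonempty. We say that $p$ *dominates $q$ on $Y$* if $U_p(y)>U_q(y)$ for all $y\in Y$. A nonempty set $T\subset I$ is *dominated on $Y$* if some $p$ dominates on $Y$ some $q$ with $\operatorname{supp}q\subset T$. It is *purely dominated on $Y$* if $p$ can be chosen pure.

*Definition.* Let $X^0=\hat X^0=S_N$, and
$$X^{k+1}=\{x:\operatorname{supp}x\text{ is not dominated on }X^k\},$$
$$\hat X^{k+1}=\{x:\operatorname{supp}x\text{ is not purely dominated on }\hat X^k\}.$$

By induction, both sequences decrease, their terms are nonempty unions of faces, and $X^k\subset\hat X^k$. They are therefore eventually constant, with limits $X^\infty\subset\hat X^\infty$. The *length* of a procedure is the first $k$ at which it reaches its limit. It *deletes* the pure strategy $i$ if $e_i$ is not in the limit, in which case $x_i=0$ throughout the limit.

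The sequence $X^k$ is simply iterated elimination of dominated mixed strategies. Indeed, if $p$ dominates $q$ and $\operatorname{supp}q\subset\operatorname{supp}x$, then $x+\epsilon(p-q)$ is a mixed strategy that dominates $x$ for small $\epsilon>0$. Nothing changes if dominating strategies must belong to the current set, since one may choose the one with the largest margin.

We will use the following form of Pearce's (1984) lemma.

**Lemma 1.** *A nonempty set $T$ is undominated on $Y$ if and only if there is $u$ in the convex hull $C$ of $U(Y)$ such that $u_i=\max_ju_j$ for all $i\in T$.*

**Proof.** By the minimax theorem,
$$\max_{p\in S_N,\ \operatorname{supp}q\subset T}\ \min_{u\in C}\ (p-q)\cdot u=\min_{u\in C}\Big(\max_ju_j-\min_{i\in T}u_i\Big).$$
The set $T$ is dominated exactly when the left side is positive. ∎

## 3 Intuition and main results

**Intuition.** If payoffs are affine, domination on a union of faces is the same as domination on its vertices. Only the list of remaining pure strategies then matters. With three players, payoffs also depend on which *pairs* of strategies occur together, and pairwise tests can recognize much larger sets. Deleting one face may therefore cause the deletion of another, and there are exponentially many faces.

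The first result says that the procedures describe the dynamics.

**Proposition 1.** *In every game:*

*(a) Every perturbed solution satisfies $\omega(x)\subset X^\infty$ if the dynamics is aggregate monotonic, and $\omega(x)\subset\hat X^\infty$ if it is concave monotonic.*

*(b) The replicator dynamics has a perturbed solution with $\omega(x)=X^\infty$.*

Part (a) uses the classical argument of Samuelson and Zhang (1992). Part (b) gives $X^\infty$ a role like the one that serially undominated strategies have in the adaptive learning of Milgrom and Roberts (1991).

In a two-player game, a round that deletes no pure strategy is the last one, so the length is at most $N-1$. A third player changes this as much as possible.

**Proposition 2.** *In every game, both procedures have length at most $2^{N-1}-1$. For every $N\ge2$, both have length exactly $2^{N-1}-1$ in the three-player game*
$$U_i(x)=-\Big(x_i-\sum_{j<i}x_j\Big)^2-x_N^2\quad(i<N),\qquad U_N(x)=0. \tag{3}$$

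Game (3) relies on exact ties. The next result shows that exponential length does not need ties, and that no polynomial-time shortcut exists.

**Proposition 3.** *Consider three-player games, given by their rational payoffs $a_{ijk}$.*

*(a) For either procedure, it is EXPTIME-complete to decide whether a given pure strategy is deleted. The same holds for deciding whether only one pure strategy remains.*

*(b) It is EXPTIME-hard to distinguish games in which $\hat X^\infty$ is a single vertex from games in which $X^\infty$ contains all vertices. This remains true for games whose payoffs are integers bounded by a polynomial in $N$, and which stay in the same case when each payoff is changed by at most 1.*

*(c) There is $c>0$ such that, for infinitely many $N$, there is a nonempty open set of games in which both procedures delete no pure strategy during the first $2^{cN}$ rounds, and eventually delete all but one.*

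By Proposition 1, it is therefore EXPTIME-complete to decide whether a pure strategy goes extinct along all perturbed solutions of the replicator dynamics. By the time hierarchy theorem, no polynomial-time algorithm does so.

Finally, concavity cannot be dropped from Proposition 1, even if one cares only about pure strategies.

**Proposition 4.** *Let $f$ be $C^1$, strictly increasing and not concave. There is a three-player game with five strategies such that $\hat X^3=\{e_5\}$, but under the payoff functional dynamics defined by $f$, $x_5(t)\to0$ for a nonempty open set of interior initial conditions.*

**Corollary.** *Let $f$ be $C^1$ and strictly increasing. The payoff functional dynamics eliminates every pure strategy outside $\hat X^\infty$, in all three-player games and from all interior initial conditions, if and only if $f$ is concave. It does the same for $X^\infty$ if and only if $f$ is affine.*

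**Proof.** Proposition 1 gives sufficiency. Proposition 4 shows that concavity is necessary in both cases. If $f$ is not convex, Hofbauer and Weibull (1996) give a symmetric two-player game in which a strictly dominated pure strategy survives along interior solutions of the single-population dynamics (see also Viossat, 2011, Section 5.1). That game is also a three-player game in our sense, so convexity is necessary in the second case. ∎

**Proof of Proposition 1.** (a) Suppose that $\omega(x)\subset X^k$, and let $p$ dominate $q$ on $X^k$. By aggregate monotonicity, $g_p-g_q$ is positive on the compact set $S_N\times X^k$. Since $x(\tau(t))$ approaches $X^k$ and $\varepsilon(t)\to0$, there is $\alpha>0$ such that, for large $t$,
$$\frac d{dt}\sum_i(p_i-q_i)\ln x_i=\sum_i(p_i-q_i)h_i(t)\ge\alpha.$$
As $\ln x_i\le0$, it follows that $\prod_ix_i^{q_i}\to0$. Thus no limit point has a support containing $\operatorname{supp}q$. Hence $\omega(x)\subset X^{k+1}$, and we conclude by induction. For concave monotonic dynamics, use $\hat X^k$ and take $p$ pure.

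(b) Let $q^1,q^2,\dots$ be a sequence in $X^\infty$ all of whose tails are dense in $X^\infty$. By Lemma 1, there is a finite lottery on $X^\infty$ whose expected payoff vector $u^k$ attains its maximum at every $i\in\operatorname{supp}q^k$. Put $z_i^k=\ln q_i^k$ on this support, and $z_i^k=-k$ elsewhere.

We construct a curve $z(t)\in\mathbb R^N$ with $z(0)=0$, and set $x_i=e^{z_i}/\sum_je^{z_j}$. Then $x$ satisfies the differential equation in (2) with $h=\dot z$. Let $t_0=0$. Given $z(t_{k-1})$, let $t_k=t_{k-1}+T_k$, where $T_k=1+k\|z^k-z(t_{k-1})\|$.

During $[t_{k-1},t_k)$, let $y(t)$ run through the outcomes of the $k$th lottery, spending at each a time proportional to its probability. Set
$$\dot z=U(y(t))+\frac{z^k-z(t_{k-1})}{T_k}.$$
The last term has norm at most $1/k$, and $z(t_k)=z^k+T_ku^k$. So $x(t_k)$ is proportional to a vector that equals $q^k$ on $\operatorname{supp}q^k$ and whose other coordinates are at most $e^{-k}$. Hence $x(t_k)-q^k\to0$, and $X^\infty\subset\omega(x)$.

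By compactness, for each $m$ and all large $t$, every point of $X^\infty$ is within $1/m$ of some $x(s)$ with $m\le s\le t$. We can therefore choose a piecewise constant $\tau(t)\le t$ with $\tau(t)\to\infty$ and $x(\tau(t))-y(t)\to0$. Since $U$ is uniformly continuous, $\dot z=U(x(\tau(t)))+\varepsilon(t)$ with $\varepsilon(t)\to0$. Thus $x$ is a perturbed solution, and (a) gives $\omega(x)=X^\infty$. ∎

## 4 Length of the procedures

The upper bound follows from a parity property.

**Lemma 2.** *For any game and any nonempty compact $Y\subset S_N$, the number of nonempty subsets of $I$ that are not dominated on $Y$ is odd. So is the number of those that are not purely dominated on $Y$.*

**Proof.** Let $C$ be the convex hull of $U(Y)$, and let $C_i=\{u\in C:u_i=\max_ju_j\}$. These compact convex sets cover $C$. By Lemma 1, $T$ is undominated exactly when $\bigcap_{i\in T}C_i\ne\emptyset$.

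The Euler characteristic is a valuation on finite unions of compact convex sets, and equals 1 on the nonempty convex ones (Klain and Rota, 1997). Inclusion–exclusion gives
$$1=\sum_{T\text{ undominated}}(-1)^{|T|-1},$$
which proves the first claim.

For the second, we use a pairing argument familiar from convex geometries (Edelman and Jamison, 1985). Let $D(T)$ be the set of pure strategies that dominate on $Y$ some mixed strategy supported in $T$.

Suppose that $j\in D(T)$. Removing the weight on $j$ from the dominated strategy and renormalizing shows that $j$ dominates some $q'$ supported in $T\setminus\{j\}$. Replacing $j$ by $q'$ in any mixed strategy weakly lowers its payoff on $Y$. Hence
$$D(T\cup\{j\})=D(T\setminus\{j\})=D(T).$$
Adding or removing the element $\min D(T)$ is therefore an involution without fixed points on the purely dominated sets. Their number is even, while the number of nonempty subsets of $I$ is odd. ∎

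**Proof of Proposition 2.** Each procedure starts with $2^N-1$ supports and keeps at least one. By Lemma 2, a round that deletes some support deletes at least two. This gives the upper bound.

Now consider game (3). All payoffs are at most $U_N=0$, so the set of best replies to $y$ is $B(y)=\{i:U_i(y)=0\}$. If $T\subset B(y)$ for some $y\in Y$, then $T$ is undominated on $Y$. Otherwise, strategy $N$ dominates on $Y$ the uniform mixture on $T$. So the two procedures coincide, and each round keeps exactly the subsets of the sets $B(y)$, with $y$ ranging over the current set.

Read a set of strategies as a binary number:
$$\nu(T)=\sum_{i\in T,\ i<N}2^{i-1}.$$
If $y_N>0$, then $B(y)=\{N\}$. Suppose instead that $y_N=0$. Let $T$ be the support of $y$ and $l$ its least element. Then $U_l(y)<0$, and $U_i(y)<0$ whenever $l<i<N$ and $i\notin T$. Therefore
$$B(y)\subset T^-:=\{1,\dots,l-1\}\cup(T\setminus\{l\})\cup\{N\}.$$
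Equality holds if the positive coordinates of $y$, in the order of their indices, are proportional to $1,1,2,4,8,\dots$ Moreover, $\nu(T^-)=\nu(T)-1$.

It follows that if the current supports are those with $\nu\le a$, where $a\ge1$, then the next ones are those with $\nu\le a-1$. The procedure starts from $a=2^{N-1}-1$ and counts down to $a=0$, where only $e_N$ is left. ∎

## 5 Complexity

### 5.1 A game that follows a circuit

Let $R(d,a,b)$ be a circuit of AND, OR and NOT gates of fan-in at most two, with inputs $d\in\{0,1\}$ and $a,b\in\{0,1\}^n$. Define a decreasing sequence by $W^0=\{0,1\}^n$ and
$$W^{k+1}=\{a:\text{for each }d\text{ there is }b\in W^k\text{ with }R(d,a,b)=1\}.$$
Deciding whether some $W^k$ is empty is EXPTIME-hard (see the appendix).

We may assume that each $W^k$ is invariant under flipping all bits. To arrange this, append one bit to $a$ and one to $b$, and let the circuit flip a word before reading it whenever its extra bit is 1. This does not change which $W^k$ are empty.

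We will build a game such that, for every $k$,
$$W^k=\emptyset\ \Rightarrow\ \hat X^{k+2}\text{ is a single vertex},\qquad W^k\neq\emptyset\ \Rightarrow\ X^k\text{ contains all vertices}. \tag{4}$$

**Strategies.** There is a safe strategy $o$. The other strategies are divided into *blocks*:

- two singleton blocks $\{s_0\}$ and $\{s_1\}$;
- for each input wire $v$, a block of two strategies $[v=0]$ and $[v=1]$, which assign these values to $v$;
- for each gate, a block with one strategy for each assignment of values to the wires that it reads. Such a strategy also assigns the resulting value to the gate's output wire. For the final gate, we keep only the assignments with result 1.

Strategies other than $o,s_0,s_1$ are called *ordinary*. Two distinct strategies *clash* if they lie in the same block or assign different values to some wire. A *run* is a set that contains one strategy from each block and no clashing pair. Runs correspond bijectively to triples $(d,a,b)$ with $R(d,a,b)=1$.

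Let $M\ge4$ be the number of blocks, and write $\xi=Mx$. As in Motzkin and Straus (1965), a quadratic function on the simplex detects compatible sets:
$$P(x)=\sum_{\text{blocks }B}\Big(\sum_{i\in B}\xi_i-1\Big)^2+\sum_{\{i,j\}\text{ clash}}\xi_i\xi_j.$$
We have $0\le P\le2M^2$. At the barycenter of a run, $\xi$ is the indicator of the run and $P=0$. Put
$$\delta=\frac1{18(n+2)},\qquad L=\frac{3M^2}{\delta^2},\qquad \eta=\frac1{72NLM^2}.$$

**Lemma 3.** *If $P(x)\le\delta^2$, then $\operatorname{supp}x$ contains a run whose indicator differs from $\xi$ by at most $2\delta$ in every coordinate other than $o$.*

**Proof.** Each block has at most four elements, and its total $\xi$-mass is within $\delta$ of 1. So it has an element with $\xi_i>1/5$. Choose one in each block. No two chosen elements clash, because $1/25>\delta^2$. The rest of each block has mass at most $5\delta^2\le\delta$, and the estimate follows. ∎

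**Payoffs.** Set $U_o=0$, and
$$U_{s_e}=\xi_{[d=e]}-\tfrac13-LP\quad(e=0,1),$$
$$U_i=\xi_i(\xi_{s_0}-1)-\pi_i-\eta\quad(i\text{ ordinary}),$$
where
$$\pi_{[b_l=e]}=\xi_{s_1}\,\xi_{[a_l=1-e]},$$
and $\pi_i=0$ for the other ordinary strategies. All payoffs have degree at most two.

Informally, $s_0$ and $s_1$ do well together only against a lottery that is concentrated near runs and uses both values of $d$. The terms $\pi_i$ make the $b$-part of the best replies copy the $a$-part of those runs.

For $w\in\{0,1\}^n$, let
$$C_w=\{s_0,s_1\}\cup\{[b_l=w_l]:l\le n\},\qquad F_w=I\setminus\big(\{o\}\cup\{[b_l=1-w_l]:l\le n\}\big).$$
A run with triple $(d,a,b)$ contains $C_b$ and is contained in $F_b$.

### 5.2 Faces that are deleted

**Lemma 4.** *If $w\notin W^k$, no state in $\hat X^k$ has a support containing $C_w$.*

**Proof.** The case $k=0$ is vacuous. Assume the claim for $k$, and let $w\notin W^{k+1}$. Choose $e$ such that $R(e,w,b)=0$ for all $b\in W^k$. Put
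$$H=U_{s_e}+\sum_{l\le n}U_{[b_l=w_l]},$$
and let $x\in\hat X^k$.

If $P(x)>\delta^2$, then $H(x)\le M+M^2-L\delta^2\le-1$.

Otherwise, Lemma 3 gives a run $(d,a,b)$ in $\operatorname{supp}x$. By the induction hypothesis, $b\in W^k$, so $(d,a)\ne(e,w)$. If $d\ne e$, then $\xi_{[d=e]}\le2\delta$. If $a_l\ne w_l$ for some $l$, then $\pi_{[b_l=w_l]}\ge(1-2\delta)^2\ge1-4\delta$, while $\xi_{[d=e]}\le1+2\delta$. In both cases,
$$\xi_{[d=e]}-\sum_l\pi_{[b_l=w_l]}\le6\delta.$$
Each term $\xi_i(\xi_{s_0}-1)$ is at most $(1+2\delta)2\delta\le3\delta$. Hence
$$H(x)\le-\tfrac13+(3n+6)\delta=-\tfrac16.$$

Thus $o$ dominates on $\hat X^k$ the uniform mixture of the $n+1$ strategies appearing in $H$. All of them belong to $C_w$. ∎

Suppose that $W^k=\emptyset$. By Lemmas 3 and 4, $P>\delta^2$ on $\hat X^k$, so $s_0$ and $s_1$ earn at most $-1$ there. They are absent from $\hat X^{k+1}$, on which every ordinary strategy consequently earns at most $-\eta$. Hence $\hat X^{k+2}=\{e_o\}$. This is the first half of (4).

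### 5.3 Faces that remain

At the state $e_o$, every strategy other than $o$ earns at most $-\eta$. So $e_o\in X^k$ for all $k$.

**Lemma 5.** *If $w\in W^k$, the face spanned by $F_w$ is contained in $X^k$.*

**Proof.** The case $k=0$ is trivial. Assume the claim for $k$, and let $w\in W^{k+1}$. Suppose that $p$ dominates $q$ on $X^k$, with $T:=\operatorname{supp}q\subset F_w$. After cancelling common weight, we may assume that $p$ and $q$ have disjoint supports. We obtain a contradiction by finding a lottery on $X^k$ against which every strategy in $T$ earns at least $\eta$ and every other strategy earns at most 0.

For $e=0,1$, there is a run $(e,w,b^e)$ with $b^e\in W^k$. Its barycenter $\zeta^e$ lies in $X^k$ by the induction hypothesis. Start from the following lottery:

- $\zeta^0$ or $\zeta^1$ with equal probabilities, if $T$ contains both $s_0$ and $s_1$;
- $\zeta^e$, if $T$ contains $s_e$ but not $s_{1-e}$;
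- $e_o$, if $T$ contains neither.

Against it, $s_e$ earns at least $1/6$ if $s_e\in T$, and at most $-1/3$ otherwise. Ordinary strategies earn at most $-\eta$, with equality for those in $F_w$.

For each ordinary $i\in T$, let $m^i=(e_{s_0}+e_i)/2$. Since $w\in W^k$, the induction hypothesis gives $m^i\in X^k$. At $m^i$, strategy $i$ earns $\frac M2(\frac M2-1)-\eta\ge2-\eta$, and every other ordinary strategy earns $-\eta$.

Give probability $\eta$ to each of these states $m^i$, and the remaining probability to the first lottery. Ordinary strategies in $T$ now earn at least $\eta$, and the other ordinary strategies at most $-\eta$. Since $|U_{s_e}|\le3LM^2$, the payoffs of $s_0$ and $s_1$ move by at most $6N\eta LM^2=1/12$. Finally, $o\notin T$ earns 0. This is the required lottery. ∎

If $W^k$ contains $w$, it also contains the flipped word $\bar w$. Since $F_w\cup F_{\bar w}\cup\{o\}=I$, Lemma 5 gives the second half of (4).

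**Proof of Proposition 3.** The game can be built in polynomial time, and $N$ is linear in the size of the circuit. Every payoff comparison in Sections 5.2 and 5.3 holds with margin at least $\eta$. So (4) remains true if each $U_i$ is changed by at most $\eta/3$ in the supremum norm.

After multiplying all payoffs by $6/\eta$, the coefficients $a_{ijk}$ are integers bounded by a polynomial in $N$. Changing each by at most 1 then preserves (4). This proves (b), and also the hardness in (a), where the given strategy can be taken to be $s_0$. Membership in EXPTIME is proved in the appendix.

For (c), read words as integers, and let $R(d,a,b)=1$ exactly when $a=b+1$. This circuit has size $O(n)$, and $W^k=\{a:a\ge k\}$ is nonempty exactly when $k<2^n$. Now apply (4). ∎

## 6 Survival under nonconcave dynamics

We now prove Proposition 4. As in the dual example of Viossat (2011, Section 5.2), three strategies cycle and survive although their uniform mixture is dominated. We choose the remaining payoffs so that deleting this mixture would solve the game.

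**A point of strict convexity.** Since $f$ is not concave, it falls below its chord $\ell$ somewhere in an interval $[a,b]$. For small $\kappa>0$, the function $f(t)-\ell(t)-\kappa(t-a)(t-b)$ then attains its minimum over $[a,b]$ at an interior point $m$. With $s=f'(m)$, this gives
$$f(m+t)\ge f(m)+st+\kappa t^2\qquad\text{for small }|t|. \tag{5}$$
Taking $t<0$ shows that $s>0$, because $f$ is increasing.

**A planar limit cycle.** Consider the system $\dot v=\Phi$, $\dot w=\Psi$, where
$$\Phi=1-v^2-w^2-w(2-v),\qquad \Psi=v(2-v).$$
It belongs to the classical family of quadratic systems with a circular limit cycle (Qin, 1958). The quantity $\rho=v^2+w^2-1$ satisfies $\dot\rho=-2v\rho$. On the unit circle, the polar angle satisfies $\dot\theta=2-\cos\theta$. The circle is thus a periodic orbit with multiplier
$$\exp\Big(-2\int_0^{2\pi}\frac{\cos\theta}{2-\cos\theta}\,d\theta\Big)<1.$$

It therefore has a compact annular neighbourhood $K$ with smooth boundary, which the vector field crosses strictly inwards. We take $K$ so thin that $(\Phi,\Psi)\ne0$ and $|\Phi|\le4$ on $K$. Note also that $\Phi\le7/3$ everywhere, and that $\Phi\to-\infty$ at infinity.

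**The game.** For small $r>0$, put
$$v=\frac{x_1-x_3}r,\qquad w=\frac{x_2-x_3}r,\qquad A=\Phi(v,w)-20(x_4+x_5).$$
Define the quadratic payoffs
$$U_3=m-\frac r3(A+\Psi),\qquad U_1=U_3+rA,\qquad U_2=U_3+r\Psi,$$
$$U_4=m+r^3,\qquad U_5=U_3-r(A+5).$$

Since $U_1+U_2+U_3=3m$, strategy 4 dominates the uniform mixture of the first three. So $x_1x_2x_3=0$ on $\hat X^1$.

We claim that $A\le-6$ on $\hat X^1$ if $r$ is small. If $x_4+x_5\ge1/2$, then $A\le7/3-10$. Otherwise, one of $x_1,x_2,x_3$ is zero and another is at least $1/4$. Then $|v|+|w|\ge1/(4r)$, so $\Phi\le-6$.

Thus $U_1<U_3<U_5$ on $\hat X^1$, and the second round deletes strategies 1 and 3. On $\hat X^2$ we have $v=0$, hence $\Psi=0$. Therefore $U_2=U_3<U_5$ and $U_4<m+2r\le U_3$ there. It follows that $\hat X^3=\{e_5\}$.

**The dynamics.** Let $\Omega$ be the set of interior states such that
$$(v,w)\in K,\qquad x_4\le r(x_1x_2x_3)^{1/3},\qquad x_5\le rx_3.$$
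It has nonempty interior. Uniformly on $\Omega$, as $r\to0$, we have $x_i=\frac13+O(r)$ for $i\le3$, $A=\Phi+O(r)$, and $U_i=m+O(r)$ for all $i$. Expanding $f$ at $m$ gives
$$\dot v=\frac s3\Phi+o(1),\qquad \dot w=\frac s3\Psi+o(1).$$
So for small $r$, the point $(v,w)$ cannot leave $K$ while the state is in $\Omega$.

Next, $(U_1-U_3,U_2-U_3)=r(A,\Psi)$, and $(A,\Psi)$ is bounded away from zero on $\Omega$ for small $r$. Using (5) and $\sum_{i\le3}(U_i-m)=0$, we get a constant $c>0$ such that, for small $r$,
$$\frac d{dt}\ln\frac{x_4}{(x_1x_2x_3)^{1/3}}=f(m+r^3)-\frac13\sum_{i\le3}f(U_i)\le O(r^3)-\frac\kappa3\sum_{i\le3}(U_i-m)^2\le-cr^2.$$
Finally, since $\Phi\ge-4$ on $K$,
$$\frac d{dt}\ln\frac{x_5}{x_3}=-sr(A+5)+o(r)\le-\frac{sr}2.$$

Hence $\Omega$ is forward invariant for small $r$. Along every solution starting in $\Omega$, both $x_4$ and $x_5$ tend to zero, while strategies 1, 2 and 3 keep frequencies close to $1/3$. This proves Proposition 4. ∎

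## 7 Discussion

By Lemma 1, $X^\infty$ is the largest closed set in which every state is a best reply to some belief on that set. It is therefore a form of rationalizability in which the whole population shares one belief. In rationalizability for a continuum of players (Guesnerie and Jara-Moroni, 2011), agents may hold different beliefs, and the set of rationalizable states is convex. With identical agents, it contains every mixture of rationalizable pure strategies. In game (1) it is the whole simplex, whereas $X^\infty$ is a single point.

The conclusion $\omega(x)\subset\hat X^\infty$ also holds for interior orbits of the discrete-time replicator dynamics, in which $x_i$ is multiplied by $(C+U_i)/(C+U_x)$ and all $C+U_i$ are positive. As Viossat (2011, Section 4) explains, the relevant growth rates are then $\ln(C+U_i)$, which are concave in payoffs. The proof of Proposition 1(a) applies with sums in place of integrals.

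The results have three limitations. First, Proposition 1(b) uses lags and errors, and unperturbed solutions may eliminate more. In particular, Proposition 3 is not a hardness result for the unperturbed replicator equation. Second, the number of rounds is not a lower bound on convergence time. Third, we have shown that concavity is needed to obey $\hat X^\infty$, but not that $\hat X^\infty$ is the smallest set attracting all concave monotonic dynamics in a given game.

## Appendix: Details on complexity

**Hardness of the circuit problem.** Every language in EXPTIME is decided by an alternating Turing machine that uses polynomial space (Chandra, Kozen and Stockmeyer, 1981). Fix an input, and encode configurations as words of polynomial length $n$. We may assume that each nonhalting configuration has two successors, numbered 0 and 1. We may also include a step counter, with rejection on overflow, so that every computation from every configuration halts. Words that encode no configuration are treated as halting and rejecting.

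Let $R(d,a,b)=1$ exactly in the following cases:

- $a$ is existential and $b$ is either of its successors;
- $a$ is universal and $b$ is its successor number $d$;
- $a$ is halting and accepting, and $b$ is the initial configuration.

A circuit for $R$ can be built in polynomial time. Let $W^\infty$ be the limit of the sets $W^k$.

If the machine accepts, induction on $k$ shows that every configuration from which it accepts belongs to $W^k$. So $W^\infty\ne\emptyset$.

Suppose that it rejects. Backward induction on the counter shows that the configurations from which it does not accept lie outside $W^\infty$. These include the initial configuration, so $W^\infty$ contains no halting configuration. But every nonhalting member of $W^\infty$ has a successor in $W^\infty$, and all computations halt. Hence $W^\infty=\emptyset$.

**Membership in EXPTIME.** Store $X^k$ as a list of supports. The statement that $T$ is dominated on $X^k$ is a sentence over the reals of the form $\exists(p,q)\,\forall y$. It has $O(N)$ variables and involves $O(N)$ polynomials of degree at most three, combined by a Boolean formula of size $2^{O(N)}$.

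Renegar (1992) shows that a sentence with a fixed number of quantifier blocks, $v$ variables and $m$ polynomials of degree at most $d\ge2$ can be decided in time $(md)^{\mathrm{poly}(v)}$, times a polynomial in the length of the coefficients and of the Boolean formula. There are fewer than $2^N$ supports and fewer than $2^N$ rounds, so $X^\infty$ can be computed in exponential time. For $\hat X^\infty$, add the constraints $p_i(1-p_i)=0$.
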